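# A SHORT PROOF OF THE PENG–YUAN OPTIMALITY CONDITION FOR A QUADRATIC WITH TWO QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yuan proved that at a global minimizer of a quadratic function subject to two general quadratic inequalities, the Hessian of the Lagrangian has at most one negative eigenvalue if the active constraint gradients are linearly independent. We derive this theorem from the standard local optimality conditions by one application of the intermediate value theorem. We also give short proofs of their results for a constraint Jacobian of rank one. For $m$ quadratic inequalities with linearly independent active gradients, the same method gives the sharp bound $m-1$.

**Key words.** trust region subproblem, global minimizer, quadratic constraint, Hessian of the Lagrangian

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

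A trust region step for a constrained optimization problem is often computed by minimizing a quadratic model subject to two convex quadratic inequalities, as proposed by Celis, Dennis, and Tapia [3]. This subproblem is a special case of

$$\min\{q(x):\ c_1(x)\le 0,\ c_2(x)\le 0,\ x\in\Re^n\}, \tag{1.1}$$

where $q$, $c_1$, and $c_2$ are arbitrary quadratic functions.

With one strictly feasible constraint, the Hessian of the Lagrangian is positive semidefinite at a global minimizer for a suitable multiplier (see Moré [10]). With two constraints this can fail. Yuan [13] showed that for the subproblem of [3] the Hessian has at most one negative eigenvalue. Peng and Yuan [11, Theorem 4.3] proved this bound for the general problem (1.1) when the constraint gradients are linearly independent. It is the main result of their paper, and it improves on the bound two given by the second order necessary condition. Later work on global optimality includes the strong duality criterion of Ai and Zhang [1] and the copositivity conditions of Bomze and Overton [2], both for the subproblem of [3].

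The only proof of the general theorem known to us is the one in [11]. Following [13], it restricts the problem to a plane on which the Hessian is negative definite. A second intersection of the conics $c_1=0$ and $c_2=0$ in this plane would be a better feasible point. Most of the work concerns the case in which there is no such intersection. That case is handled through the connected components of the feasible set, their cones of asymptotic directions, and the exclusion of parabolic boundaries.

We keep the plane but avoid the difficult case. Instead of asking that both constraints vanish at the better point, we allow a small slack proportional to the square of the step length. For a generic slack, the point is found at a zero of a determinant that changes sign. No analysis of the feasible set is needed, and no lemma on matrix pencils is used. The sign change is a familiar device: it is the planar case of the existence of eigenvectors of quadratic maps, due to Lyubich [8] and Kaplan and Yorke [7]. Our contribution is to combine it with the slack.

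We write $Q$, $C_1$, $C_2$ for the Hessians of $q$, $c_1$, $c_2$, and put

$$c(x)=\begin{pmatrix}c_1(x)\\ c_2(x)\end{pmatrix},\qquad B(x)=\frac12\begin{pmatrix}x^TC_1x\\ x^TC_2x\end{pmatrix},\qquad H=Q+\lambda_1C_1+\lambda_2C_2 .$$

Inequalities between vectors are componentwise, and eigenvalues are counted with multiplicity. In all proofs we translate so that the minimizer is $x^*=0$ and $q(0)=0$. We denote $\nabla q(x^*)$ by $w$ and the Jacobian of $c$ at $x^*$ by $A$. Thus, when both constraints are active,

$$c(x)=Ax+B(x). \tag{1.2}$$

Section 2 lists the classical results that we use. Section 3 proves the main theorem. Section 4 treats linearly dependent gradients, section 5 extends the theorem to $m$ constraints, and section 6 contains some closing remarks.

## 2. Some known results.

The proof of the main theorem needs only the following textbook conditions. They hold for any number of constraints.

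**THEOREM 2.1** (see Fletcher [6, Chapter 9]). *Let $x^*$ be a local minimizer of* (1.1) *at which the gradients of the active constraints are linearly independent. Then there is a unique $\lambda\ge0$ such that*

$$\nabla q(x^*)+\sum_i\lambda_i\nabla c_i(x^*)=0,\qquad \lambda_ic_i(x^*)=0\ \text{ for all } i. \tag{2.1}$$

*Moreover, $d^THd\ge0$ for every $d$ orthogonal to the gradients of the active constraints.*

The next two results are used only in section 4.

**THEOREM 2.2** (Dines [4]). *For symmetric matrices $M_1,M_2$, the set $\{(x^TM_1x,\ x^TM_2x):x\in\Re^n\}$ is convex.*

**THEOREM 2.3** (Finsler [5]). *Let $M_1,M_2$ be symmetric matrices. If $x^TM_1x>0$ whenever $x\neq0$ and $x^TM_2x=0$, then $M_1+\sigma M_2$ is positive definite for some $\sigma\in\Re$.*

The last result is used only in section 5.

**THEOREM 2.4** (Lyubich [8], Kaplan and Yorke [7]; see also [9]). *If $m\ge1$ and the components of $V:\Re^m\to\Re^m$ are quadratic forms, then $V(d)=\kappa d$ for some $d\ne0$ and $\kappa\in\Re$.*

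## 3. The main theorem.

**THEOREM 3.1** (Peng and Yuan [11]). *Let $x^*$ be a global minimizer of* (1.1) *at which the gradients of the active constraints are linearly independent. Then there exist $\lambda_1,\lambda_2\ge0$ such that* (2.1) *holds and $H=Q+\lambda_1C_1+\lambda_2C_2$ has at most one negative eigenvalue.*

*Proof.* Take $\lambda$ from Theorem 2.1. If at most one constraint is active, that theorem already gives the bound, so let both be active. By (2.1),

$$q(x)=\tfrac12x^THx-\lambda^Tc(x)\qquad\text{for all }x. \tag{3.1}$$

Suppose that $H$ has two negative eigenvalues. Scale corresponding orthogonal eigenvectors $e_1,e_2$ so that $e_i^THe_i=-2$, and let $d_\theta=e_1\cos\theta+e_2\sin\theta$. Then $\frac12d_\theta^THd_\theta=-1$, and hence $Ad_\theta\ne0$ by Theorem 2.1.

The curve $B(d_\theta)$ has the form $b_0+b_1\cos2\theta+b_2\sin2\theta$, so it is an ellipse, a segment, or a point. In particular it has empty interior in $\Re^2$, and we can choose a small vector $v$ such that

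$$v\ge0,\qquad \lambda^Tv<1,\qquad B(d_\theta)+v\ne0\ \text{ for all }\theta. \tag{3.2}$$

Since $d_\pi=-d_0$, the continuous function

$$\varphi(\theta)=\det\big[\,Ad_\theta,\ \ B(d_\theta)+v\,\big]$$

satisfies $\varphi(\pi)=-\varphi(0)$. It therefore vanishes at some $\theta$; put $d=d_\theta$. The two columns are then parallel and nonzero, so

$$Ad+t\,(B(d)+v)=0\qquad\text{for some }t\ne0. \tag{3.3}$$

Now (1.2) and (3.1) give

$$c(td)=-t^2v\le0,\qquad q(td)=-t^2(1-\lambda^Tv)<0. \tag{3.4}$$

Thus $td$ is feasible and $q(td)<q(0)$, a contradiction. □

The slack $v$ is the only place where the proof moves away from the equations $c(x)=0$, and some such step is unavoidable. Indeed, in $\Re^2$ the origin minimizes $-x_1^2-x_2^2$ subject to the equations $x_1=x_2=0$, and the Hessian has two negative eigenvalues.

## 4. Linearly dependent gradients.

This section is independent of section 3. It recovers the results of [11] that complement the main theorem. We use Slater's condition:

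$$c(\hat x)<0\quad\text{for some }\hat x\in\Re^n. \tag{4.1}$$

This follows from assumptions (1.11)–(1.12) of [11]. Those assumptions give a point $x$ with $c_1(x)\le0$ and $c_2(x)<0$, and they imply that $c_1$ takes negative values. If $c_1(x)=0$, then $x$ is not a local minimizer of $c_1$, because local minimizers of a quadratic are global. Hence $x$ or a nearby point satisfies (4.1).

As in Yakubovich's proof of the S-lemma [12], we combine Theorem 2.2 with separation. If a nonempty convex set $K\subset\Re^k$ contains no vector $y<0$, then there is a nonzero $\mu\ge0$ with $\mu^Ty\ge0$ for all $y\in K$.

The next theorem contains Theorems 4.4 and 4.5 of [11].

**THEOREM 4.1.** *Let $x^*$ be a global minimizer of* (1.1) *with both constraints active, and let $\nabla c_1(x^*)$ and $\nabla c_2(x^*)$ span the line through $a\neq0$. Assume that* (4.1) *holds and that $\nabla q(x^*)$ is a multiple of $a$. Then there exist $\lambda_1,\lambda_2\ge0$ such that* (2.1) *holds and $H$ is positive semidefinite. The last two assumptions hold automatically if $\nabla c_2(x^*)=\alpha\nabla c_1(x^*)$ with $\alpha>0$.*

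*Proof.* We can write

$$F(x):=(q(x),c_1(x),c_2(x))^T=(a^Tx)\,p+G(x),$$

where $0\neq p\in\Re^3$ and the components of $G$ are quadratic forms. Let $K=G(\Re^n)+\Re p$. If $\pi:\Re^3\to\Re^2$ is a linear map with kernel $\Re p$, then $K=\pi^{-1}(\pi G(\Re^n))$. Hence $K$ is convex by Theorem 2.2.

Suppose that $G(d)+rp<0$ for some $d$ and $r$. After a small perturbation we may assume that $r\ne0$ and $a^Td\ne0$. For $t=a^Td/r$ we obtain $F(td)=t^2(G(d)+rp)<0$, which contradicts optimality.

Therefore some nonzero $\mu=(\mu_0,\mu_1,\mu_2)^T\ge0$ satisfies $\mu^Ty\ge0$ on $K$. This means that $\mu^Tp=0$ and $\mu^TG(x)\ge0$ for all $x$. In particular $\mu^TF(\hat x)\ge0$, so $\mu_0>0$ by (4.1). The multipliers $\lambda_i=\mu_i/\mu_0$ have the required properties.

Finally, let $\alpha>0$ and take $a=\nabla c_1(x^*)$. If $a^Td<0$, then $c(td)<0$ for small $t>0$. Thus (4.1) holds, and $w^Td\ge0$ on the half-space $a^Td<0$. The latter forces $w$ to be a multiple of $a$. □

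If $\nabla q(x^*)$ is not a multiple of $a$, then (2.1) has no solution. For this case we have the following form of [11, Theorem 4.6]. The two applications of Finsler's theorem in its proof are taken from [11].

**THEOREM 4.2.** *Let $x^*$ be the unique global minimizer of* (1.1)*, with both constraints active, and let $\nabla c_1(x^*)$ and $\nabla c_2(x^*)$ span the line through $a\ne0$. If $\nabla q(x^*)$ is not a multiple of $a$, then $H$ has at least $n-1$ positive eigenvalues for some $\lambda_1,\lambda_2\in\Re$.*

*Proof.* Let $W=a^\perp$. If $0\ne d\in W$ and $B(d)\le0$, then the whole line $\Re d$ is feasible, and uniqueness gives

$$w^Td=0,\qquad d^TQd>0. \tag{4.2}$$

The set $\{d\in W:B(d)<0\}$ is open in $W$ and lies in the proper subspace $W\cap w^\perp$, so it is empty. By Theorem 2.2 and separation, $M=\mu_1C_1+\mu_2C_2$ is positive semidefinite on $W$ for some nonzero $\mu\geq0$. By symmetry we may assume that $\mu_1>0$.

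The set $Z=\{d\in W:d^TMd=0\}$ is a subspace. If $0\neq d\in Z$ and $d^TC_2d=0$, then $B(d)=0$, so $d^TQd>0$ by (4.2). Theorem 2.3 on $Z$ shows that some $Q+\sigma C_2$ is positive definite on $Z$. Theorem 2.3 on $W$ then shows that some $Q+\sigma C_2+\rho M$ is positive definite on $W$, which has dimension $n-1$. □

Peng and Yuan [11, Theorem 4.2] also consider a local minimizer at which only $c_1$ is active and $\nabla c_1(x^*)=0$. Under (4.1), the set $U=\{d:d^TC_1d<0\}$ is then open and nonempty. For $d\in U$ the point $td$ is feasible when $|t|$ is small, so $w^Td=0$ and $d^TQd\ge0$. Hence $w=0$. By Theorem 2.2 and separation, $\mu_0Q+\mu_1C_1$ is positive semidefinite for some nonzero $(\mu_0,\mu_1)\ge0$, and $\mu_0>0$ because $U$ is nonempty. Thus (2.1) holds with a positive semidefinite $H$, as they assert.

## 5. More than two constraints.

Replacing the sign change by Theorem 2.4 extends the proof of Theorem 3.1 to any number of constraints. We have not found the resulting bound in the literature.

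**THEOREM 5.1.** *Let $m\geq1$, and let $x^*$ be a global minimizer of a quadratic $q$ subject to quadratic inequalities $c_i(x)\le0$, $i=1,\dots,m$. Assume that the gradients of the active constraints are linearly independent at $x^*$, and let $\lambda$ be the multiplier in* (2.1)*. Then $H=Q+\sum_i\lambda_iC_i$ has at most $m-1$ negative eigenvalues.*

*Proof.* Define $c$, $A$, and $B$ as before, now with $m$ components. By Theorem 2.1 we may assume that all constraints are active, so (1.2) and (3.1) hold.

Suppose that $h(x)=-\frac12x^THx$ is positive definite on an $m$-dimensional subspace $P$. By Theorem 2.1, the restriction $A_P:P\to\Re^m$ of $A$ is injective and hence invertible. The ellipsoid $S=\{d\in P:h(d)=1\}$ has dimension $m-1$, so its smooth image $B(S)$ has measure zero in $\Re^m$. Choose $v\ge0$ with $\lambda^Tv<1$ and $-v\notin B(S)$.

Apply Theorem 2.4 to the map $d\mapsto A_P^{-1}(B(d)+h(d)v)$ of $P$ into itself. After scaling the eigenvector, we obtain $d\in S$ with $B(d)+v=\kappa Ad$. The choice of $v$ gives $\kappa\ne0$. Thus (3.3) holds with $t=-1/\kappa$, and (3.4) contradicts optimality. □

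The bound is attained for every $m$. The origin is a global minimizer of $\sum_{i<j}x_ix_j$ subject to $-x_i\le0$, $i=1,\dots,m$, and its multiplier is $\lambda=0$. Here $H$ is the all-ones matrix minus the identity, which has the eigenvalue $-1$ with multiplicity $m-1$.

## 6. Discussion.

Theorem 3.1 follows from the local optimality conditions, a generic slack, and the fact that a continuous odd function on a circle has a zero. The proof is also constructive. Suppose that a point satisfies the conclusions of Theorem 2.1 and that $H$ has two negative eigenvalues. Since $v=v(\cos^2\theta+\sin^2\theta)$, the function $\varphi$ is a homogeneous cubic in $\cos\theta$ and $\sin\theta$. One real root of this cubic gives a better feasible point through (3.3).

Together, Theorems 3.1 and 4.1 give the following statement. If (4.1) holds and a global minimizer of (1.1) admits Lagrange multipliers and has a nonzero active gradient, then some choice of multipliers leaves at most one negative eigenvalue. We have not reconsidered the case in which both constraints are active and both gradients vanish. Two negative eigenvalues can be unavoidable there, and we refer to [11, section 3].

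## REFERENCES

[1] W. Ai and S. Zhang, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[2] I. M. Bomze and M. L. Overton, *Narrowing the difficulty gap for the Celis–Dennis–Tapia problem*, Math. Program., 151 (2015), pp. 459–476.

[3] M. R. Celis, J. E. Dennis, Jr., and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, P. T. Boggs, R. H. Byrd, and R. B. Schnabel, eds., SIAM, Philadelphia, PA, 1985, pp. 71–82.

[4] L. L. Dines, *On the mapping of quadratic forms*, Bull. Amer. Math. Soc., 47 (1941), pp. 494–498.

[5] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1936/37), pp. 188–192.

[6] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., John Wiley and Sons, Chichester, 1987.

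[7] J. L. Kaplan and J. A. Yorke, *Nonassociative, real algebras and quadratic differential equations*, Nonlinear Anal., 3 (1979), pp. 49–51.

[8] Yu. I. Lyubich, *The nilpotency of the Engel commutative algebras of dimension $n\le4$ over $\mathbb R$*, Uspekhi Mat. Nauk, 32, no. 1 (1977), pp. 195–196 (in Russian).

[9] Yu. Lyubich and A. Tsukerman, *Idempotents in nonassociative algebras and eigenvectors of quadratic operators*, arXiv:1403.4623, 2014.

[10] J. J. Moré, *Generalizations of the trust region problem*, Optim. Methods Software, 2 (1993), pp. 189–209.

[11] J.-M. Peng and Y.-X. Yuan, *Optimality conditions for the minimization of a quadratic with two quadratic constraints*, SIAM J. Optim., 7 (1997), pp. 579–594.

[12] V. A. Yakubovich, *S-procedure in nonlinear control theory*, Vestnik Leningrad. Univ., no. 1 (1971), pp. 62–77 (in Russian).

[13] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
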